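# Learning the Condensation of a Cyclic Linear Model from Fewer Samples than ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

The condensation of a linear non-Gaussian causal model contracts each feedback loop to one node, and it is identifiable from observational data. Existing polynomial-time methods for overlapping cycles obtain it through independent component analysis (ICA), so they estimate all $d$ structural equations on the way to a low-dimensional summary. We ask whether the summary is cheaper to learn than the equations, and show that it is. Suppose that the covariance is well conditioned, non-Gaussianity appears in cumulants of order $m$, and feedback has constant strength per variable. Then the condensation is recovered exactly, in polynomial time, from $\widetilde O(d^{(m-1)/2})$ samples, whatever the number and sizes of the loops. Low-degree polynomial methods cannot improve this exponent, and they need $d^{m/2}$ samples, up to logarithms, to find the equations. For skewed noise, or kurtoses of one sign, $\widetilde O(d)$ samples suffice, which is optimal up to logarithms among all estimators.

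## 1 Introduction

A linear non-Gaussian (LiNG) model with cycles is identifiable only up to an equivalence class (Lacerda et al., 2008). All members of the class have the same strongly connected components (SCCs) and the same edges between them (Sharifian et al., 2025; Madaleno et al., 2026). This shared acyclic graph is the *condensation* $G^{\mathrm{sc}}$. Madaleno et al. (2026) learn it in polynomial time by running ICA, selecting one member of the class, thresholding its coefficients and computing SCCs.

Their procedure avoids listing the class, but its first step estimates the demixing matrix, which determines the whole class. That step is expensive in samples. With fourth cumulants, efficient ICA uses about $d^2$ observations, and there is evidence that this is necessary (Auddy and Yuan, 2025). It is natural to ask whether the condensation inherits this cost: *can feedback loops be found efficiently at sample sizes where their equations cannot?*

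**Contributions.** We answer yes and determine the size of the saving.

- **Recovery without ICA (Theorem 2, §4.4).** The condensation is recoverable in polynomial time from $\widetilde O(d^{(m-1)/2})$ samples. No sparsity or bound on SCC size is needed, and individual edges inside a loop may be undetectable. The main tool recovers SCCs exactly from a matrix whose noise may dominate every entry (Theorem 1, §4.3).
- **Matching lower bounds (Theorems 3 and 4, §5).** Every estimator needs $\Omega(d)$ samples, and the exponent $(m-1)/2$ is optimal for low-degree polynomials. The saving disappears if a cut through a loop may carry only constant total feedback.

The table lists sample sizes up to logarithmic factors.

| Noise | Condensation, polynomial time | Matching lower bound | Equations, low-degree lower bound |
|---|---|---|---|
| skewed ($m=3$) | $d$ | all estimators | $d^{3/2}$ |
| kurtoses of one sign | $d$ | all estimators | $d^{2}$ |
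| kurtoses of either sign | $d^{3/2}$ | low-degree | $d^{2}$ |
| order $m$ | $d^{(m-1)/2}$ | low-degree | $d^{m/2}$ |

Earlier work is reviewed in §2 and notation is fixed in §3. The estimator is developed in §4, the lower bounds in §5, and §6 discusses limitations. Complete proofs are in Appendix A.

## 2 Related Work

**Condensation recovery** has a finite-sample guarantee in Madaleno et al. (2026). It is conditional on a consistency assumption for FastICA and has an unspecified polynomial dependence on $d$. Oh et al. (2026) give the closest result. For SCCs of size at most $s$ with at most $k$ external parents, they obtain bounds of order $s\log(ed/s)+k\log(ed/k)$, with the upper bound holding under separation conditions on pairs of residuals. Their search examines $d^{O(s+k)}$ candidates. GroupLiNGAM (Kawahara et al., 2010) also searches over subsets, and Drton et al. (2025) require disjoint cycles. We treat polynomial time and unrestricted SCC size together.

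**High-dimensional ICA** was analyzed by Auddy and Yuan (2025), who found linear statistical and quadratic low-degree sample complexity. Our hard instances build on the hidden-direction distributions of Diakonikolas et al. (2017). We use the low-degree framework of Hopkins (2018) and Kunisky et al. (2022), with the sample-wise expansion of Brennan et al. (2021). Our statistic starts from the observation behind ancestor regression (Schultheiss and Bühlmann, 2023): if $j$ is not an ancestor of $i$, then $X_i$ is independent of the residual of $X_j$ on all other variables.

**Graph partitioning** supplies directed multicommodity flows (Leighton and Rao, 1999), spreading metrics (Even et al., 2000) and semidefinite relaxations of directed cuts (Agarwal et al., 2005). Approximate recovery followed by refinement is familiar from block models (Abbe, 2018). In our setting, edges between components can be stronger than those within, and only their direction separates the components.

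## 3 Background

### 3.1 Cyclic structural causal models

Let $X=BX+\varepsilon$ on the node set $V=\{1,\dots,d\}$, with $d\ge2$ and $I-B$ invertible. The noise terms are independent and centered, with positive variances. The graph $G$ has an edge $j\to i$ when $B_{ij}\ne0$.

Scale each equation so that its noise $\xi_k$ has unit variance, and write
$$\xi=WX,\qquad X=A\xi,\qquad \Sigma=AA^\top .$$
Counting each node as its own ancestor, $A_{ik}\neq0$ only if $k$ is an ancestor of $i$. Block triangularity gives $A_{\pi,\pi}=W_{\pi,\pi}^{-1}$ for every SCC $\pi$. Fix an integer $m\ge3$, and let $\kappa_k$ be the $m$-th cumulant of $\xi_k$.

For a matrix $M$, we write $M_{S,T}$ for a submatrix and $M(S,T)$ for the sum of its entries. Similarly, $z(S)=\sum_{i\in S}z_i$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ denote the operator, Frobenius and Euclidean norms, and $\circ$ is the entrywise product.

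### 3.2 Low-degree polynomials

Let $P_0$ and $P_1$ be laws of the whole sample, indexed by $d$. We call them *indistinguishable in degree $D$* if
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$$
uniformly over polynomials $f$ of degree at most $D$. With polylogarithmic $D$, this is standard evidence that no efficient test exists. It is not a proof for all polynomial-time algorithms.

## 4 Recovering the Condensation without ICA

### 4.1 The feedback matrix

**Definition 1 (Feedback matrix).** The feedback matrix $F$ has entries
$$F_{ij}=\sum_k\kappa_k^2\,A_{ik}^2\,W_{kj}^2 .$$

Permuting the equations or changing their signs leaves $F$ unchanged, so it is constant on the equivalence class. Its terms cannot cancel. If $F_{ij}>0$, then $j$ appears in the equation of an ancestor of $i$, so $j$ is an ancestor of $i$.

**Assumption 1 (Feedback strength).** For constants $L\ge1$ and $0<\gamma\le1$:

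1. The eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $(\mathbb E|\xi_k|^q)^{1/q}\le Lq$ for all $k$ and all $q\ge2$.
2. For every SCC $\pi$ and every $T\subseteq\pi$,
$$F(T,\pi\setminus T)\ge\gamma\min(|T|,|\pi\setminus T|).\tag{1}$$
3. For every edge $\pi\to\pi'$ of $G^{\mathrm{sc}}$, we have $F(\pi',\pi)\ge\gamma\min(|\pi|,|\pi'|)$ and $\|W_{\pi',\pi}\|^2\ge\gamma$.

Write $\mathcal M_m(d,L,\gamma)$ for this class of models. It permits several Gaussian noise terms. The following sufficient condition is stated in terms of the coefficients.

**Proposition 1 (A condition on the equations).** Assume part 1 of Assumption 1, and let $|\kappa_k|\ge\kappa_0>0$ for all $k$. Let $0<\beta\le1$. Suppose that
$$\|W_{J,\pi\setminus T}\|_F^2\ge\beta\min(|T|,|\pi\setminus T|)\tag{2}$$
for every SCC $\pi$ and all $J,T\subseteq\pi$ with $|J|=|T|$. Suppose also that $\|W_{\pi',\pi}\|_F^2\ge\beta\min(|\pi|,|\pi'|)$ for every edge $\pi\to\pi'$. Then Assumption 1 holds with $\gamma=\beta\min\{1,\kappa_0^2/(4L^3)\}$.

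Condition (2) is a quantitative form of strong connectivity. Every model satisfies it for some $\beta>0$ (Appendix A.1).

**Example 1 (Dense loops).** If all entries of $W_{\pi,\pi}$ have magnitude at least $c/\sqrt{|\pi|}$, then (2) holds with $\beta=c^2/2$. If each off-diagonal entry is retained independently with fixed probability $\lambda$, it holds with $\beta=c^2\lambda/4$, with probability tending to one as $|\pi|$ grows.

For a concrete case, take two SCCs whose blocks are normalized Hadamard matrices of order $d/2$. Give all noise terms the same cumulant $\kappa$, and shuffle the variable labels. Then $\Sigma=I$, so the covariance carries no information. The entries of $F$ are $2\kappa^2/d$ within SCCs and zero between them. Each entry is small, but each block has eigenvalue $\kappa^2$. This suggests estimating $F$ in operator norm.

### 4.2 Estimating the feedback matrix

**Definition 2 (Accuracy).** An estimate $\widehat F$ is *$\tau$-accurate* for $F$ if $R=\widehat F-F$ satisfies
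$$\|R\|\le\tau,\qquad |R(\{i\},\pi)|\le\tau,\qquad |R(\pi,\{i\})|\le\tau$$
for every node $i$ and every SCC $\pi$.

Take $(2m+1)N$ observations. Use $N$ of them to form the second-moment matrix $\widehat\Sigma$, and put $\Theta=\widehat\Sigma^{-1}$. Split the rest into groups of $m$. Following Good (1975), replace each group by the complex vector
$$\Xi=m^{-1/m}\sum_{a=1}^m\zeta^aX^{(a)},$$
where $\zeta$ is a primitive $m$-th root of unity. The $m$-th moments of $\Xi$ are the $m$-th cumulants of $X$. Call the resulting vectors $\Xi_1,\dots,\Xi_N,\Xi_1',\dots,\Xi_N'$, and set
$$\widehat F=\operatorname{Re}\frac1{N^2}\sum_{t,u}(\Xi_t^\top\Theta\,\Xi_u')^{m-2}\,(\Xi_t\circ\Xi_u')\,(\Theta\Xi_t\circ\Theta\Xi_u')^\top.\tag{3}$$
Transposes are taken without conjugation.

When $m=4$ and the kurtoses have one known sign, the cumulants need not be squared. We then estimate $F^+_{ij}=\sum_k|\kappa_k|A_{ik}^2W_{kj}^2$, using that sign in
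$$\widehat F^+=\pm\operatorname{Re}\frac1N\sum_t(\Xi_t\circ\Xi_t)(\Theta\Xi_t\circ\Theta\Xi_t)^\top.\tag{4}$$

**Proposition 2 (Concentration).** Assume part 1 of Assumption 1, and let $\tau,\delta\in(0,1/2)$. There is $C=C(m,L)$ such that, if
$$N\ge C\Big(\frac d{\tau^2}+\frac{d^{(m-1)/2}}{\tau}\Big)\log^C\frac d{\tau\delta},$$
then with probability at least $1-\delta$, $\widehat F$ is $\tau$-accurate and $\|\widehat\Sigma-\Sigma\|\le\tau$. The same holds for $\widehat F^+$ and $F^+$ without the second term in parentheses.

*Proof sketch.* In (3), the entrywise products with $\Xi_t$ and $\Theta\Xi_t$ act as diagonal matrices of polylogarithmic norm. They multiply an average over $u$ with fluctuation of order $d^{(m-1)/2}/\sqrt N$. Averaging over $t$ gains another factor $\sqrt N$. Appendix A.2 has the full argument. ∎

### 4.3 Strongly connected components of a noisy matrix

At this accuracy, the error in an entry can far exceed the entry itself, so thresholding cannot recover the support of $F$.

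**Theorem 1 (Exact components from spectral accuracy).** Let $F$ be any nonnegative $d\times d$ matrix. Let $\Pi$ be an ordered partition such that $F_{ij}=0$ whenever the part of $i$ precedes that of $j$, and such that every part satisfies (1). There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm that returns the parts of $\Pi$ from $\gamma$ and any $(c\gamma/\log^2d)$-accurate estimate of $F$. Accuracy here refers to the parts of $\Pi$.

*Proof sketch.* We relax the unknown order to a directed metric and require the backward edges to have small operator norm. This constraint acts on every part at its own scale, so some ball of the metric approximates a largest part. Suppose a candidate set has at most $b$ errors. A second relaxation then has noise of order $\tau b$, independently of the size of the part, and it halves the bound $b$. Iteration makes the part exact, after which it is removed. See Appendix A.3. ∎

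### 4.4 The learning procedure

**Algorithm 1 (Condensation recovery without ICA).** The inputs are the observations and $m,L,\gamma$.

1. Compute $\widehat\Sigma$ and $\widehat F$.
2. Compute a partition $\widehat\Pi$ by Theorem 1.
3. Order its parts so that $\pi$ precedes $\pi'\ne\pi$ whenever $\widehat F(\pi',\pi)>\frac\gamma2\min(|\pi|,|\pi'|)$.
4. Using $\widehat\Sigma$, regress each $X_{\pi'}$ on all earlier variables. Output $\pi\to\pi'$ when the coefficient block of $X_\pi$ has operator norm above $\frac12\sqrt{\gamma/L}$.

**Theorem 2 (Sample complexity).** There is $C=C(m,L)$ such that, for every model in $\mathcal M_m(d,L,\gamma)$ and every $\delta\in(0,1/2)$, Algorithm 1 returns $G^{\mathrm{sc}}$ with probability at least $1-\delta$ whenever
$$n\ge C\Big(\frac d{\gamma^2}+\frac{d^{(m-1)/2}}{\gamma}\Big)\log^C\frac d{\gamma\delta}.$$
It runs in time polynomial in $n$ and $d$. If $m=4$ and the kurtoses are all nonnegative or all nonpositive, the version using (4) needs only
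$$n\ge C\,\frac d{\gamma^2}\log^C\frac d{\gamma\delta}.$$
Part 3 of Assumption 1 is not needed to recover the SCC partition.

The proof is in Appendix A.4. The near-linear cases include Laplace and exponential noise, the two laws simulated by Madaleno et al. (2026).

**Remark 1 (Cluster effects).** The effect of $\mathrm{do}(X_\pi)$ on later variables is the coefficient of $X_\pi$ in their regression on $X_\pi$ and all earlier variables. Appendix A.4 bounds the operator-norm error of these regressions by $C\|\widehat\Sigma-\Sigma\|=\widetilde O(\sqrt{d/n})$. Effects of whole-SCC interventions can therefore also be estimated without ICA.

## 5 Lower Bounds

Throughout this section, $\gamma_0>0$ is a constant depending only on $m$, and $\mathcal M=\mathcal M_m(d,1,\gamma_0)$.

**Theorem 3 (Statistical lower bound).** If $n\le d/800$, every estimator of the SCC partition errs with probability at least $1/3$ on some model in $\mathcal M$. For $m=4$, this holds with all kurtoses nonnegative.

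**Theorem 4 (Low-degree lower bounds).** Let $D\ge\max(4,\log d)$. In each case below, there are a null model and a prior over alternative models whose $n$-sample laws are indistinguishable in degree $D$.

**(a) Condensation.** Here $n=o(d^{(m-1)/2}/D^{2m+1})$. All models lie in $\mathcal M$, and the alternatives have a different SCC partition from the null.

**(b) Equations.** Here $n=o(d^{m/2}/D^{2m+1})$. All models lie in $\mathcal M$ and share a condensation. The alternatives have one more equation with $|\kappa_k|\ge\sqrt{\gamma_0}$.

**(c) Thin cuts.** Here $n=o(d^{m/2}/D^{2m+1})$. The SCC partitions differ, and all models satisfy Assumption 1 with the right side of (1) replaced by $\gamma_0$ for nonempty proper $T$.

For $m=4$, all kurtoses in (b) and (c) are nonnegative.

Part (a) matches the exponent in Theorem 2. Part (b) places the usual hidden-direction bound inside the same model class, so the condensation and the equations are compared under the same assumptions. Part (c) shows that the factor $\min(|T|,|\pi\setminus T|)$ in (1) cannot be dropped.

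*Proof sketch for (a).* Connect one variable to a large loop through $r$ equations whose cumulants have random signs. For small $r$, that variable is visibly non-Gaussian. For large $r$, the equations are detectable in aggregate. At $r\asymp\sqrt d$ the two effects balance, and detection requires $d^{m/2}/r$ samples. The total feedback through the variable stays constant. Appendices A.5–A.7 prove both theorems. ∎

## 6 Discussion

Passing from a cyclic model to its condensation was known to remove the ambiguity of the equivalence class. It also removes part of the computational cost of ICA. The saving is a factor $\sqrt d$ in samples in general, and a factor $d$ when the kurtoses share a sign.

**Limitations.** We assume a well-conditioned covariance and known $m,L,\gamma$. The semidefinite programs are much slower than cubic-time graph operations, and we report no experiments. Theorem 4 concerns low-degree polynomials only. The hard instances can be made entirely non-Gaussian, but some of their noise terms are then nearly Gaussian.

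**Open directions.** (i) Do the lower bounds persist when every $|\kappa_k|$ is bounded away from zero? (ii) Can a fast combinatorial algorithm achieve Theorem 1? (iii) What is the exact trade-off between condition (1) and the thin cuts of Theorem 4(c)?

## A Additional Proofs

Part 1 of Assumption 1 gives $\|A\|^2,\|W\|^2\le L$ and $|\kappa_k|\le C(m,L)$.

### A.1 Proof of Proposition 1

Fix $T\subseteq\pi$. For $k\in\pi$, put $a_k=|A_{T,k}|$ and $w_k=|W_{k,\pi\setminus T}|$. Then
$$1=\sum_{j\in\pi}W_{kj}A_{jk}\le\sqrt L\,(a_k+w_k),$$
so $\max(a_k,w_k)^2\ge1/(4L)$. With $e=\sum_{k\in\pi}\min(a_k,w_k)^2$, it follows that
$$F(T,\pi\setminus T)\ge\kappa_0^2\sum_{k\in\pi}a_k^2w_k^2\ge\frac{\kappa_0^2\,e}{4L}.$$

Let $J_0=\{k\in\pi:w_k\le a_k\}$. If $|J_0|\ge|T|$, any $J\subseteq J_0$ of size $|T|$ has $\sum_{k\in J}w_k^2\le e$.

Otherwise, note that all $|T|$ singular values of $A_{T,\pi}$ are at least $L^{-1/2}$, while $A_{T,J_0}$ has rank at most $|J_0|$. The Eckart–Young theorem gives
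$$\sum_{k\in\pi\setminus J_0}a_k^2\ge\frac{|T|-|J_0|}L.$$
Extend $J_0$ to a set $J$ of size $|T|$. Each added row has $w_k^2\le L$, so $\sum_{k\in J}w_k^2\le L^2e$.

In both cases, (2) yields $e\ge\beta\min(|T|,|\pi\setminus T|)/L^2$, which proves (1).

For an edge $\pi\to\pi'$, keep only $k\in\pi'$ in the definition of $F$. Since $|A_{\pi',k}|^2\ge1/L$, we get $F(\pi',\pi)\ge\kappa_0^2\|W_{\pi',\pi}\|_F^2/L$. Also $\|W_{\pi',\pi}\|^2\ge\beta$, because the rank of this block is at most $\min(|\pi|,|\pi'|)$. ∎

*Claims in §4.1.* Let $T$ be a nonempty proper subset of $\pi$, and suppose $W_{J,\pi\setminus T}=0$ with $|J|=|T|$. The nonzero diagonal forces $J=T$. Then $T$ has no parent in $\pi\setminus T$, contradicting strong connectivity. So (2) holds for some $\beta>0$.

In Example 1, let $s=|\pi|$ and $t=\min(|T|,s-|T|)$. The block in (2) has at least $ts/2$ entries. By Chernoff's bound, fewer than $\lambda ts/4$ are retained with probability at most $e^{-\lambda ts/16}$. There are at most $2s^{2t}$ pairs $(J,T)$ for each $t$, and a union bound gives the claim.

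### A.2 Proof of Proposition 2

We have $N\ge d$. Write $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Write $a\lesssim b$ if $a\le Cq^Cb$ for all $q\ge2\log(dN)$, with $C=C(m,L)$. Hölder's inequality lets us multiply a bounded number of such estimates.

We use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization and dilation). For i.i.d. complex matrices $Z_t$ of size at most $d\times d$,
$$\Big\|\frac1N\sum_tZ_t-\mathbb EZ\Big\|_q\lesssim\frac\sigma{\sqrt N}+\frac{\|Z\|_q}N\lesssim\frac{\|Z\|_q}{\sqrt N},\tag{5}$$
where $\sigma^2=\max(\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|)$.

Write $\Xi=A\eta$. The coordinates of $\eta$ are independent. Their cumulants of orders $1,\dots,m-1$ vanish because the corresponding sums of roots of unity vanish. Their $m$-th cumulants are $\kappa_k$. Hence, for deterministic vectors $v_1,\dots,v_m$,
$$\mathbb E\prod_{a=1}^m(v_a^\top\eta)=\sum_k\kappa_k\prod_{a=1}^mv_{a,k}.\tag{6}$$

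Burkholder's inequality states that $\|\sum_kD_k\|_q\le Cq(\sum_k\|D_k\|_q^2)^{1/2}$ for scalar martingale differences. Since $\mathbb E\eta_k=\mathbb E\eta_k^2=0$, applying it once and twice gives
$$\|v^\top\eta\|_q\lesssim|v|,\qquad\|\eta^\top H\eta\|_q\lesssim\|H\|_F.\tag{7}$$
In particular, if $\|H\|\le C$, the largest coordinate of $H\eta$ is $\lesssim1$ in $L^q$ and its length is $\lesssim\sqrt d$. The bounds for linear forms also hold for $\xi$.

*Step 1 (whitening).* Write $\widehat\Sigma=A\widehat SA^\top$. Apply (5) to $\xi\xi^\top$, for which $\sigma^2\lesssim d$ and $\|\xi\xi^\top\|_q\lesssim d$. Then $e=\|\widehat S-I\|$ satisfies $\|e\|_q\lesssim\sqrt{d/N}$.

Condition on the first $N$ observations, with $e\le1/2$. Put $M=\widehat S^{-1}$ and $\widetilde W=MW$. Then $\Theta\Xi=\widetilde W^\top\eta$ and $\Xi^\top\Theta\,\Xi'=\eta^\top M\eta'$.

*Step 2 (bias).* Applying (6) twice gives
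$$\mathbb E\widehat F_{ij}=z^\top M^{\circ(m-2)}z,\qquad z_k=\kappa_kA_{ik}\widetilde W_{kj}.$$
The entrywise power $M^{\circ(m-2)}$ is a principal submatrix of $M^{\otimes(m-2)}$, so its eigenvalues are $1+O(e)$. Thus $\mathbb E\widehat F$ equals
$$(A\circ A)\operatorname{diag}(\kappa_k^2)(\widetilde W\circ\widetilde W)$$
up to entrywise factors $1+O(e)$.

The matrices $A\circ A$ and $\widetilde W\circ\widetilde W$ have bounded row and column sums. By Cauchy–Schwarz, $\widetilde W\circ\widetilde W-W\circ W$ has absolute row and column sums $O(e)$. The same therefore holds for $\mathbb E\widehat F-F$. This bounds the bias in all three quantities of Definition 2 by $O(e)$.

*Step 3 (operator norm).* The matrix in (3) is the real part of $N^{-1}\sum_tY_t$, where
$$Y_t=\operatorname{diag}(A\eta_t)\,A\,G_t\,\widetilde W\operatorname{diag}(\widetilde W^\top\eta_t),\qquad G_t=\frac1N\sum_u(\eta_t^\top M\eta_u')^{m-2}\eta_u'\eta_u'^\top.$$
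Given $\eta_t$, the mean of $G_t$ is $\bar G_t=\operatorname{diag}(\kappa_k(M\eta_t)_k^{m-2})$, and $\|\bar G_t\|_q\lesssim1$.

By (7), the summands of $G_t$ have conditional variance parameter $\sigma^2\lesssim|\eta_t|^{2(m-2)}d$ and conditional $L^q$ norm $\lesssim|\eta_t|^{m-2}d$. So (5) gives
$$\|G_t-\bar G_t\|_q\lesssim\frac{d^{(m-1)/2}}{\sqrt N}+\frac{d^{m/2}}N\lesssim\frac{d^{(m-1)/2}}{\sqrt N}.$$
Both diagonal factors are $\lesssim1$. Hence $\|Y_t\|_q\lesssim1+d^{(m-1)/2}/\sqrt N$.

Given all the $\eta'_u$, the $Y_t$ are i.i.d. Their conditional mean is $N^{-1}\sum_uY'_u$, where
$$Y'_u=\operatorname{diag}(A\eta'_u)\,A\operatorname{diag}\!\big(\kappa_k(M\eta'_u)_k^{m-2}\big)\widetilde W\operatorname{diag}(\widetilde W^\top\eta'_u)$$
and $\|Y'_u\|_q\lesssim1$. Apply the last bound in (5), first conditionally to the $Y_t$ and then to the $Y'_u$. This gives
$$\|\widehat F-\mathbb E\widehat F\|_q\lesssim\frac1{\sqrt N}+\frac{d^{(m-1)/2}}N.$$

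*Step 4 (sums over an SCC).* Both $Y_t(\{i\},\pi)$ and $Y_t(\pi,\{i\})$ have the form $v^\top G_tw$, where $v,w$ depend only on $\eta_t$ and $\||v||w|\|_q\lesssim\sqrt d$. Thus $\|v^\top\bar G_tw\|_q\lesssim\sqrt d$.

Given $\eta_t$, the scalar $v^\top(G_t-\bar G_t)w$ averages $N$ centered i.i.d. terms of $L^q$ norm $\lesssim|\eta_t|^{m-2}|v||w|$. By (5), its $L^q$ norm is $\lesssim d^{(m-1)/2}/\sqrt N$. The corresponding sums of $Y'_u$ are $\lesssim\sqrt d$. Averaging as in Step 3, each such sum of $\widehat F-\mathbb E\widehat F$ has $L^q$ norm
$$\lesssim\sqrt{\frac dN}+\frac{d^{(m-1)/2}}N.$$

*Step 5 (kurtoses of one sign).* By (6), $\mathbb E\widehat F^+=(A\circ A)\operatorname{diag}(|\kappa_k|)(\widetilde W\circ\widetilde W)$, so the bias is $O(e)$ as before. For deterministic $v$, (7) gives
$$\|v^\top(\Xi\circ\Xi)\|_q=\|\eta^\top A^\top\operatorname{diag}(v)A\eta\|_q\lesssim|v|,$$
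and likewise for $\Theta\Xi\circ\Theta\Xi$. A summand of (4) therefore has $\sigma^2\lesssim d$ and norm $\lesssim d$. Its sums over $\{i\}\times\pi$ and $\pi\times\{i\}$ are $\lesssim\sqrt d$. By (5), all fluctuations are $\lesssim\sqrt{d/N}$.

Finally, take $q=C\log(dN/\delta)$. Markov's inequality and a union bound over $O(d^2)$ quantities finish the proof. ∎

### A.3 Proof of Theorem 1

A *directed metric* is a nonnegative matrix $x$ with zero diagonal and $x_{ik}\le x_{ij}+x_{jk}$.

We use the directed uniform flow theorem of Leighton and Rao (1999). Suppose every cut $(T,T^c)$ of a directed network on $s\ge2$ nodes has capacity at least $\phi|T||T^c|$. Then $\phi/O(\log s)$ units can be routed simultaneously between all ordered pairs.

By (1), this applies within each part with $\phi=\gamma/|\pi|$. Each unit sent from $i$ to $j$ travels $x$-length at least $x_{ij}$. So there is $1\le\alpha=O(\log d)$ such that
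$$x(\pi,\pi)\le\frac{\alpha|\pi|}\gamma\,(F\circ x)(\pi,\pi)\tag{8}$$
for every directed metric $x$ and every part $\pi$.

Put $\ell=\lceil\log_2d\rceil$, $\theta=1/100$ and $\tau=\theta^2\gamma/(4\alpha\ell)$. Assume that $\widehat F=F+R$ is $\tau$-accurate. All programs below are bounded semidefinite programs of polynomial size. We describe exact solutions, since sufficiently small inverse-polynomial errors affect only the constants.

**Lemma 1 (Seed).** Given a nonempty union $V'$ of parts, one can compute $U\subseteq V'$ such that, for some part $\pi\subseteq V'$,
$$|U\triangle\pi|\le\lfloor|U|/8\rfloor\le|\pi|/4.$$

*Proof.* Write $\bar x=x+x^\top$. Let $\mathcal K$ be the set of directed metrics on $V$ such that

- $\bar x_{ij}\le1$ for all $i,j$;
- $x_{ij}=\langle u_i,v_j\rangle$ for some vectors with $|u_i|^2,|v_j|^2\le\ell$;
- $\|\widehat F\circ x\|\le\tau\ell$.

The second condition is semidefinite. It implies $\|R\circ x\|\le\tau\ell$, by expanding the inner products coordinatewise and applying Cauchy–Schwarz.

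Let $x^*_{ij}$ indicate that the part of $i$ precedes that of $j$. This is a directed metric with $F\circ x^*=0$. It satisfies the second condition by the usual dyadic decomposition of a triangle (compare Kwapień and Pełczyński, 1970). Indeed, label the parts in order by $\ell$-bit strings. Let $u_i$ indicate the prefixes of its label that are followed by $0$, and let $v_j$ indicate those followed by $1$. Then $x^*_{ij}=\langle u_i,v_j\rangle$. Hence $x^*\in\mathcal K$.

Every $x\in\mathcal K$ has $\|F\circ x\|\le2\tau\ell$. By (8),
$$\bar x(\pi,\pi)\le\theta^2|\pi|^2\quad\text{for every part }\pi.\tag{9}$$

Call a set $U$ *cohesive* if $\max_{x\in\mathcal K}\bar x(U,U)\le5\theta|U|^2$. Taking $x=x^*$ shows that a cohesive set has $\sum_\pi|U\cap\pi|^2\ge(1-5\theta)|U|^2$. Some part therefore contains at least $(1-5\theta)|U|$ of its nodes.

Compute $x\in\mathcal K$ minimizing $\max_{i\in V'}\sum_{j\in V'}(1-\bar x_{ij})$. For $i\in V'$, form the ball $U_i=\{j\in V':\bar x_{ij}\le\theta\}$. Return a largest cohesive ball.

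Let $\pi_0$ be a largest part in $V'$, of size $s$. Comparison with $x^*$ shows that the minimum is at most $s$, so every ball has size at most $s/(1-\theta)$. By (9) and Markov's inequality, some $i\in\pi_0$ has $|U_i\cap\pi_0|\ge(1-\theta)s$. Then $|U_i\setminus\pi_0|\le2\theta|U_i|$. For every $x'\in\mathcal K$,
$$\bar x'(U_i,U_i)\le\theta^2s^2+4\theta|U_i|^2\le5\theta|U_i|^2,$$
so $U_i$ is cohesive.

The returned set thus has $|U|\ge(1-\theta)s$, and some part $\pi\subseteq V'$ has $|U\setminus\pi|\le5\theta|U|$. Moreover,
$$|\pi\setminus U|\le s-(1-5\theta)|U|\le7\theta|U|.$$
So $|U\triangle\pi|\le0.12|U|$ and $|\pi|\ge0.95|U|$, which proves the lemma. ∎

**Lemma 2 (Refinement).** Suppose we are given $U$ and an integer $b\ge1$ such that $|U\triangle\pi|\le b\le|\pi|/4$ for some part $\pi$. Then one can compute $U'$ with $|U'\triangle\pi|\le\lfloor b/2\rfloor$.

*Proof.* For a positive semidefinite matrix $Z$ with entries in $[0,1]$, put $z_i=Z_{ii}$, $x_{ij}=z_i-Z_{ij}$ and $H=\widehat F\circ x$. Call $Z$ *feasible for $\widehat F$* if

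- $x$ is a directed metric;
- $z(U)\le b$, and $Z(\{i\},U)\le bz_i$ for every $i$;
- $\|H\|\le\tau$;
- $H(U,U)+H(T,U)+H(U,T)\le7\tau b$ for all $T\subseteq V\setminus U$ with $|T|\le b$.

The last condition bounds a sum of the largest $b$ positive parts of linear functions, so it has a polynomial-size linear description.

Choose $Z$ feasible for $\widehat F$ and $Z'$ feasible for $\widehat F^\top$ to minimize $y(V)$, subject to $y=\mathbf 1-z-z'\ge0$. Return $U'=\{i:y_i\ge1/2\}$.

*The noise is of order $\tau b$.* Let $Z$ be positive semidefinite with entries in $[0,1]$ and $z(U)\le b$. Let $Q=U\cup T$ with $|T|\le b$. Then $z(Q)\le2b$ and $|Q\triangle\pi|\le2b$. We have
$$(R\circ x)(Q,Q)=\sum_{i\in Q}z_iR(\{i\},\pi)+(z\circ\mathbf 1_Q)^\top R\,(\mathbf 1_Q-\mathbf 1_\pi)-\langle R_{Q,Q},Z_{Q,Q}\rangle.$$
Each term has magnitude at most $2\tau b$. The first uses the row-sum bound in Definition 2. In the second, both vectors have squared length at most $2b$. The third is at most $\|R\|\operatorname{tr}Z_{Q,Q}$. Therefore
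$$|(R\circ x)(Q,Q)|\le6\tau b.\tag{10}$$

*The true order is feasible.* Let $S$ be the union of the parts before $\pi$, and take $Z=\mathbf 1_S\mathbf 1_S^\top$. Then $x$ is the indicator of $S\times S^c$, which is a directed metric with $F\circ x=0$. The second condition holds because $|S\cap U|\le b$. The third holds because $H$ is a block of $R$ padded with zeros. The fourth follows from (10) and $|H(T,T)|\le\tau b$.

The parts after $\pi$ give a feasible $Z'$ in the same way, since the hypotheses are preserved by transposing $F$ and reversing the order. This pair has $y=\mathbf 1_\pi$. The optimum therefore satisfies $y(V)\le|\pi|$.

*Every feasible pair nearly preserves $\pi$.* Take $T=\pi\setminus U$, so that $\pi\subseteq Q$. Nonnegativity of $F\circ x$, feasibility and (10) give
$$(F\circ x)(\pi,\pi)\le H(Q,Q)+6\tau b\le14\tau b.$$
For each $i\in\pi$,
$$\sum_{j\in\pi}x_{ij}\ge\sum_{j\in\pi\cap U}(z_i-Z_{ij})\ge(|\pi|-2b)z_i\ge\frac{|\pi|z_i}2.$$
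Combining these bounds with (8) yields $z(\pi)\le28\alpha\tau b/\gamma$. The same holds for $z'$. Hence $|\pi|-y(\pi)\le56\alpha\tau b/\gamma$.

At the optimum, $y(V\setminus\pi)\le|\pi|-y(\pi)$. Each misclassified node contributes at least $1/2$ to $\sum_i|y_i-\mathbf 1_\pi(i)|$. Thus
$$|U'\triangle\pi|\le\frac{224\,\alpha\tau b}\gamma\le\frac b2.\qquad\blacksquare$$

To prove Theorem 1, start with $V'=V$. Apply Lemma 1, and iterate Lemma 2 until $b=0$. This takes $O(\log d)$ iterations and returns one part exactly. Remove it from $V'$ and repeat. Both lemmas are deterministic, so the same $\widehat F$ serves throughout. ∎

### A.4 Proof of Theorem 2

Apply Proposition 2 with $\tau=c\gamma/\log^2d$, where $c=c(m,L)$ is small enough. Theorem 1, applied with a topological order of the SCCs, returns the true partition.

Accuracy gives $|R(\pi',\pi)|\le\tau\min(|\pi|,|\pi'|)$. Step 3 therefore imposes every edge of $G^{\mathrm{sc}}$ and imposes only true ancestral relations. Its output is a topological order.

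Let $P$ be the set of variables before $\pi'$. The population coefficient matrix of $X_{\pi'}$ on $X_P$ is $-W_{\pi',\pi'}^{-1}W_{\pi',P}$. Its block for $\pi$ vanishes if there is no edge $\pi\to\pi'$. Otherwise, its norm is at least
$$\frac{\|W_{\pi',\pi}\|}{\|W_{\pi',\pi'}\|}\ge\sqrt{\gamma/L}.$$
When $\|\widehat\Sigma-\Sigma\|\le1/(2L)$, all sets $S,P$ satisfy
$$\|\widehat\Sigma_{S,P}\widehat\Sigma_{P,P}^{-1}-\Sigma_{S,P}\Sigma_{P,P}^{-1}\|\le C\|\widehat\Sigma-\Sigma\|.$$
For small $c$, this is below $\frac12\sqrt{\gamma/L}$, so Step 4 is exact.

For kurtoses of one sign, $F^+$ has the same support as $F$, and $F\le CF^+$ entrywise. Run Steps 2 and 3 with $\widehat F^+$ and $\gamma/C$. ∎

### A.5 The hard instances

Let $\varphi$ be the standard Gaussian density, and let $g$ have this law. Choose a function $h$ with
$$|h|\le\tfrac12,\qquad\mathbb E\,h(g)g^a=0\quad(0\le a<m),\qquad\kappa:=\mathbb E\,h(g)g^m>0.$$
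A small multiple of the $m$-th Legendre polynomial, restricted to $[-1,1]$ and divided by $\varphi$, has these properties. Scale it so that $\kappa\le1$, and put $\gamma_0=\kappa^2/8$.

The laws $\nu_\pm$ with densities $(1\pm h)\varphi$ are standardized and have $m$-th cumulants $\pm\kappa$. Every noise density below is at most $\frac94\varphi$, so the moment bound holds with $L=1$.

For orthonormal vectors $a_1,\dots,a_r$ and signs $s_1,\dots,s_r$, let $P_{a,s}$ have density
$$\Lambda_{a,s}(z)=\prod_{k=1}^r\big(1+s_kh(a_k^\top z)\big)$$
with respect to the standard Gaussian. It is an orthogonal transformation of independent sources, of which $r$ have laws $\nu_\pm$ and the others are Gaussian.

Let $p$ be the largest power of two with $4p\le d$. To *embed* $Z\in\mathbb R^p$, append $p$ independent $\nu_+$ variables and multiply by a normalized Hadamard matrix of order $2p$. The appended sources alone give
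$$F_{ij}\ge\frac{\kappa^2}{4p}\tag{11}$$
for all $i,j$ in the embedded block. We pad every construction to dimension $d$ with isolated nodes.

All resulting mixing matrices are orthogonal, so $\Sigma=I$ and $F$ is symmetric. Each defines a structural model: permute the rows of $W=A^\top$ to make its diagonal nonzero, and rescale. We use three layouts.

- **Layout I.** Embed $Z\in\mathbb R^p$. By (11), the block is one SCC satisfying (1).
- **Layout II.** For $(Z_0,Z)\in\mathbb R^{1+p}$, keep $Z_0$ as a node $0$ and embed $Z$. Under the null, $Z_0$ is independent of $Z$, so node $0$ is isolated. Under the alternative, $r\ge2$ and every $a_k$ has coordinate $r^{-1/2}$ at $0$. The cut around $\{0\}$ then has weight $\kappa^2(1-1/r)\ge\kappa^2/2$. Any other set $T$ with $|T|\le p$ contains at least $|T|/2$ embedded nodes and omits at least $p$ of them. By (11), its cut has weight at least $\kappa^2|T|/8$. So all $2p+1$ nodes form one SCC satisfying (1).
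- **Layout III.** Embed the two halves of $Z\in\mathbb R^{2p}$ separately. A standard Gaussian $Z$ gives two SCCs. Under the alternative, $a_1=(v,w)/\sqrt2$ and $a_2=(v,-w)/\sqrt2$ for unit vectors $v,w$. The cut between the blocks has weight $\kappa^2/2$. Every other cut splits a block and has weight at least $\kappa^2/4$. So the blocks form one SCC.

No construction has edges between SCCs, so part 3 of Assumption 1 is vacuous.

Each Gaussian source may be replaced by one with density $(1+th)\varphi$ for small $t>0$. This preserves the graph and can only increase $F$. For fixed $d,n,D$, the total variation distance and the normalized mean difference in §3.2 are continuous in $t$. Both theorems therefore also hold with no Gaussian noise.

### A.6 Proof of Theorem 3

Use Layout II with positive signs and $a_1,a_2=(1,\pm v)/\sqrt2$, where $v$ is uniform on $\{\pm p^{-1/2}\}^p$. Under the null, let $Z$ be standard Gaussian, and let $Z_0$ be independent with the same marginal law as under the alternative.

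The one-sample likelihood ratio is $\Lambda(Z_0,v^\top Z)$, where $\Lambda(z,u)$ is proportional to
$$\Big(1+h\big(\tfrac{z+u}{\sqrt2}\big)\Big)\Big(1+h\big(\tfrac{z-u}{\sqrt2}\big)\Big)$$
and normalized so that $\mathbb E\Lambda(z,g)=1$. It is at most $9$ and is even in $u$. Its Hermite expansion in $u$ thus has no linear term, and $\mathbb E_0\Lambda^2\le9$. With $\rho=v^\top v'$,
$$\mathbb E_0\big[\Lambda(Z_0,v^\top Z)\,\Lambda(Z_0,v'^\top Z)\big]\le1+8\rho^2.$$

For independent $v,v'$, the overlap $\rho$ is sub-Gaussian with variance proxy $1/p$. The $n$-sample laws therefore satisfy
$$1+\chi^2\le\mathbb E\,e^{8n\rho^2}\le(1-16n/p)^{-1/2}<1.1,$$
because $n\le d/800<p/100$. Their total variation distance is below $1/6$, and embedding cannot increase it. The SCC partitions differ, so some error probability exceeds $1/3$. ∎

### A.7 Proof of Theorem 4

**Lemma 3.** Let $a=(a_1,\dots,a_r)$ be a random orthonormal frame, with $r\le d$, and let $a'$ be an independent copy. Suppose that $\|a_k^\top a'_l\|_q\le C\sqrt{q/d}$ for all $k,l$ and all $q\ge2$. Let the signs be uniform, independent, and independent of $a$. If $r\le2$, they may instead all be positive. If $D\ge\max(4,\log d)$ and
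$$n=o\Big(\frac{d^{m/2}}{rD^{2m+1}}\Big),$$
then $n$ standard Gaussian samples and the mixture $\mathbb E\,P_{a,s}^{\otimes n}$ are indistinguishable in degree $D$.

*Proof.* Inner products are taken in Gaussian $L^2$, and the superscript ${\le D}$ denotes projection onto polynomials of degree at most $D$. Put
$$\Psi=\langle\Lambda_{a,s}^{\le D},\Lambda_{a',s'}^{\le D}\rangle-1.$$
A Hermite monomial of total degree at most $D$ involves at most $D$ samples and has degree at most $D$ in each. Projecting the likelihood ratio onto this larger space gives
$$\sup_{\deg f\le D}\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}\le\sum_{t=1}^D\binom nt\mathbb E\Psi^t\le\sum_{t=1}^D\big(n\|\Psi\|_D\big)^t.\tag{12}$$

For $I\subseteq\{1,\dots,r\}$, write $h_I(z)=\prod_{k\in I}h(a_k^\top z)$ and $s_I=\prod_{k\in I}s_k$. Then
$$\Psi=\sum_{I,J\ne\varnothing}s_Is'_J\,c_{IJ},\qquad c_{IJ}=\langle h_I^{\le D},(h'_J)^{\le D}\rangle.$$
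The function $h_I$ has norm at most one, and its Hermite degrees are at least $m|I|$. So only sets with $|I|,|J|\le D/m$ contribute.

Let $\mu=\max_{k,l}|a_k^\top a'_l|$. The operator norm $\rho$ of $(a_k^\top a'_l)_{k\in I,l\in J}$ is at most $\min(1,D\mu)$. The degree-$j$ components of $h_I$ and $h'_J$ correspond to order-$j$ tensors on the two spans, so their correlation has magnitude at most $\rho^j$. Consequently,
$$|c_{IJ}|\le\rho^{m\max(|I|,|J|)}\le(D\mu)^{m(|I|+|J|)/2}.$$

Group the terms by $u=|I|+|J|\ge2$. Each group has at most $(2r)^u$ terms. The Bonami inequality (O'Donnell, 2014, Chapter 9) bounds the $L^D$ norm of a degree-$u$ polynomial in uniform signs by $D^{u/2}$ times its $L^2$ norm. Given the frames, the group therefore has $L^D$ norm at most
$$\big(2rD\,(D\mu)^m\big)^{u/2}.$$
For fixed signs and $r\le2$, the triangle inequality gives the same bound, since $2r\le D$.

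Because $mu/2\le D$, averaging over frames uses moments of $\mu$ of order at most $D^2$. The hypothesis gives
$$\|\mu\|_{D^2}\le r^{2/D^2}\frac{CD}{\sqrt d}\le\frac{C'D}{\sqrt d}.$$
Hence $\|\Psi\|_D\le\sum_{u\ge2}\vartheta^{u/2}$, where $\vartheta=C''rD^{2m+1}d^{-m/2}$. By assumption $n\vartheta\to0$, so (12) tends to zero. ∎

We apply Lemma 3 three times, with a standard Gaussian null before embedding. Each case uses the bound $\|v^\top w\|_q\le C\sqrt{q/p}$ for $v$ uniform on the unit sphere of $\mathbb R^p$ and $|w|\le1$.

**(a)** Use Layout II with $r=\lfloor\sqrt p\rfloor$ and random signs. Take the rows of an $r\times r$ orthogonal matrix whose first column is constantly $r^{-1/2}$, and pad them with zeros to length $1+p$. Apply one uniformly random rotation to the last $p$ coordinates. Each overlap $a_k^\top a'_l$ equals $1/r$ plus a term with $L^q$ norm $O(\sqrt{q/p})$. Since $r\asymp\sqrt d$, Lemma 3 applies for $n=o(d^{(m-1)/2}/D^{2m+1})$.

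**(b)** Use Layout I with $r=1$, a positive sign and a uniform unit vector $a_1$.

**(c)** Use Layout III with positive signs and independent uniform unit vectors $v,w$.

It remains to pass through the embedding. Let $f$ be a polynomial of degree at most $D$ in the embedded sample. Its expectation over the appended and padding variables is a polynomial of degree at most $D$ in the original sample. This polynomial has the same mean as $f$ under each hypothesis, and no larger null variance. Indistinguishability therefore carries over, and Appendix A.5 supplies the stated properties of the models. ∎
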